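# Estimates of the Gaussian Noise Threshold in Super Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the coefficients of a $K$-sparse signal must be for $K$ iterations of the Orthogonal Super Greedy Algorithm OSGA($s$) to capture its support in white Gaussian noise of variance $\sigma^2$. Let $s\le K$, let $s$ and $N/(sK)$ tend to infinity, and let $\delta$ stay bounded away from 1. We construct matrices with $N$ columns and restricted isometry constant $\delta_{sK}<\delta$ on which OSGA($s$), with high probability, misses a coefficient of size at least
$$(1-o(1))\,\sigma\Big(1+\Big(\frac1{\sqrt{1-\delta}}-\frac1{\sqrt{1+\delta}}\Big)\sqrt{sK}\Big)\sqrt{2\ln\frac N{sK}} .$$
We also prove a sufficient condition that matches this bound, constant included, up to an additive term $O(\sigma\sqrt{\ln K})$. The columns need not be normalized. For unit columns, the lower bound loses only a factor that tends to 1 as $\delta\to0$.

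**Keywords:** Compressed Sensing; Gaussian Noise; Orthogonal Super Greedy Algorithm; Restricted Isometry Constant; Support Recovery

## 1. Introduction

Compressed Sensing deals with the reconstruction of a signal $x\in\mathbb R^N$ from measurements
$$y=\Phi x+z,$$
where $\Phi$ is an $M\times N$ matrix with columns $\phi_1,\dots,\phi_N$ and $z$ is noise. The signal is called $K$-sparse if its support $T$ has at most $K$ elements. The restricted isometry constant $\delta_L$ of $\Phi$ is the least $\delta$ such that
$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2\qquad\text{for all $L$-sparse }v. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm. We assume unit columns only where we say so.

The Orthogonal Super Greedy Algorithm is also called Orthogonal Multi Matching Pursuit or generalized Orthogonal Matching Pursuit. We run it for $K$ iterations.

**Algorithm: OSGA($s$)**

**Input:** $\Phi$, $y$, $s$ and $K$, where $sK\le N$.

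**Set:** $r^0:=y$, $\Lambda^0:=\emptyset$.

**Iteration:** For $l=0,\dots,K-1$, add to $\Lambda^l$ the $s$ indices $i\notin\Lambda^l$ with the largest $|\langle r^l,\phi_i\rangle|$, breaking ties arbitrarily. Call the new set $\Lambda^{l+1}$. Let $x^{l+1}$ minimize $\|y-\Phi v\|$ over $v$ supported in $\Lambda^{l+1}$, and put $r^{l+1}:=y-\Phi x^{l+1}$.

**Output:** $\Lambda^K$ and $x^K$.

The case $s=1$ is Orthogonal Matching Pursuit (OMP). The algorithm succeeds if $T\subset\Lambda^K$. When $z=0$ and $\delta_{sK}<1$, this is equivalent to $x^K=x$.

We first review the noiseless case. Improving on Liu and Temlyakov [9] and on Wang, Kwon and Shim [14], Wei and Ye [15] obtained the following theorem (see also [10]).

**Theorem 1.** *Let $2\le s\le K$ and $z=0$. If $\Phi$ has unit columns and*
$$\delta_{sK}<\frac{\sqrt s}{2\sqrt s+\sqrt K}, \tag{2}$$
*then OSGA($s$) recovers every $K$-sparse signal within $K$ iterations.*

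Chen and Ge [5] and Wen, Zhou, Li and Tang [16] later showed that $\delta_{sK+1}<\sqrt{s/(K+s)}$ suffices. For $s\ge8$, bounds independent of $K$ were given by Xu [18] and by Wang, Kwon, Li and Shim [13], following Zhang's analysis of OMP [19].

For noisy data, Wei and Ye recall two results of Shen and Li [11] on OMP. One concerns noise with bounded Euclidean norm, and the other gives the following statement.

**Theorem 2.** *Let $\Phi$ have unit columns, let $\delta:=\delta_{K+1}<1/(\sqrt K+3)$, and let $\|\Phi^*z\|_\infty<B_\infty$. Then OMP succeeds on a $K$-sparse signal $x$ if*
$$\min_{i\in T}|x_i|>\frac{2(1-\delta)B_\infty}{(1-\delta)^2-\delta(1+\sqrt K)}\Big(1+\sqrt{\frac K{1-\delta}}\Big).$$

Sharper conditions for OMP appear in [17]. For OSGA($s$), the guarantees in [5, 13, 16] are expressed through $\|z\|$, which is about $\sigma\sqrt M$ when $z\sim N(0,\sigma^2I)$. Under coherence assumptions, OMP tolerates Gaussian noise much better than this: coefficients of order $\sigma\sqrt{\ln N}$ suffice [1, 2, 4]. Since OSGA($s$) returns $s$ times as many indices, one might expect Theorem 1 to extend to Gaussian noise at the same level.

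The purpose of this paper is to show that it does not, and to find the correct level. Put
$$\psi(\delta):=\frac1{\sqrt{1-\delta}}-\frac1{\sqrt{1+\delta}}=\delta+\frac58\delta^3+\cdots,\qquad \lambda:=\sqrt{2\ln\frac N{sK}} .$$
In the next three theorems $\varepsilon,\delta_0\in(0,1)$ are fixed and $0<\delta\le\delta_0$. The number $n_0$ is sufficiently large and depends only on $\varepsilon$ and $\delta_0$. Our main result is the following example.

**Theorem 3.** *Let $s,K\ge2$, $N\ge n_0sK$, $sK\le L\le N$ and $\sigma>0$. There are an $N\times N$ matrix $\Phi$ with $\delta_L<\delta$ and a $K$-sparse signal $x$ with*
$$\min_{i\in T}|x_i|\ge(1-\varepsilon)\,\sigma\lambda\Big(1+\psi(\delta)\frac{(s-1)(K-1)}{\sqrt L}\Big) \tag{3}$$
*such that, for $z\sim N(0,\sigma^2I)$, OSGA($s$) fails with probability at least $1-\varepsilon$. The matrix can be given unit columns if $\psi(\delta)$ is replaced by $\delta/\sqrt{1+\delta}$.*

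The matrix and the signal are fixed before the noise is drawn. Taking $L=sK$, we see that under all the hypotheses on $s$ and $\Phi$ in Theorem 1, OSGA($s$) can miss a coefficient of size
$$(1-\varepsilon)\Big(1+\frac{s-1}7\Big)\sigma\lambda .$$
Taking $L=N=n_0sK$, we see that it can miss a coefficient of order $\delta\sigma\sqrt{sK}$ even when (1) holds for all vectors.

For large $s$ there is a converse, which does not need (2).

**Theorem 4.** *Let $n_0\le s\le K$ and $N\ge n_0sK$, and put $m_G:=\sigma\lambda\big(1+\psi(\delta)\sqrt{sK}\big)$. Suppose that $\delta_{sK}\le\delta$, that $x$ is $K$-sparse, and that*
$$\min_{i\in T}|x_i|\ge(1+\varepsilon)\big(m_G+4\sigma\sqrt{\ln K}\big).$$
*Then, for $z\sim N(0,\sigma^2I)$, OSGA($s$) succeeds with probability at least $1-\varepsilon$.*

Thus, as $s\to\infty$ and $N/(sK)\to\infty$ with $s\le K$, the worst-case threshold is $(1+o(1))m_G$ whenever $\sigma\sqrt{\ln K}=o(m_G)$. This last condition holds in each of the following cases:

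- $\delta$ is fixed;
- $\ln K=o(\ln N)$;
- $\delta$ is the right side of (2) and $N\ge(sK)^{1+c}$ for a fixed $c>0$.

If in addition $\delta\to0$, the threshold is the same for unit columns.

The method also settles the noise model of Theorem 2 for large $s$.

**Theorem 5.** *Let $n_0\le s\le K$, $N>sK$ and $B_\infty>0$, and put*
$$m_\infty:=\Big(2+\frac{\delta\sqrt{sK}}{1-\delta^2}\Big)B_\infty .$$
*If $\delta_{sK}\le\delta$ and $\|\Phi^*z\|_\infty\le B_\infty$, then OSGA($s$) succeeds on every $K$-sparse signal with $\min_{i\in T}|x_i|\ge(1+\varepsilon)m_\infty$. This becomes false if $1+\varepsilon$ is replaced by $1-\varepsilon$, even for unit columns.*

For small $\delta$, the terms containing $\sqrt{sK}$ in $m_G$ and $m_\infty$ nearly agree when $B_\infty=\sigma\lambda$. In this sense Gaussian noise is as harmful to OSGA($s$) as adversarial noise. The reason is that the $s-1$ spare selections in each iteration can fall on the columns that carry the most noise. Projecting onto these columns then cancels a true coefficient.

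Section 2 collects notation and auxiliary estimates. Section 3 contains the example, and Section 4 proves Theorems 4 and 5.

## 2. Preliminary Lemmas

For an index set $S$, we write $\Phi_S$ and $x_S$ for the restrictions to $S$, and $\Phi_S^\dagger=(\Phi_S^*\Phi_S)^{-1}\Phi_S^*$. We denote by $P_S$ the orthogonal projection onto the range of $\Phi_S$, and put $P_S^\perp=I-P_S$. The standard basis vectors are $e_1,e_2,\dots$, and $t_+=\max(t,0)$. Note that $\psi(\delta)\ge\delta$.

The first lemma lists standard consequences of (1); see [8, Chapter 6].

**Lemma 1.** *Let $\delta_L\le\delta<1$, and let $\Gamma,\Lambda$ be disjoint sets with $|\Gamma\cup\Lambda|\le L$. Then*
$$\|\Phi_\Gamma^*\Phi_\Lambda\|\le\delta,\qquad \|P_\Lambda^\perp\Phi_\Gamma v\|^2\ge(1-\delta)\|v\|^2, \tag{4}$$
$$\|\Phi_\Lambda^\dagger z\|\le\min\Big\{\frac{\|P_\Lambda z\|}{\sqrt{1-\delta}},\ \frac{\|\Phi_\Lambda^*z\|}{1-\delta}\Big\}. \tag{5}$$

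The second inequality in (4) holds because $P_\Lambda^\perp\Phi_\Gamma v=\Phi w$ for some $w$ supported in $\Gamma\cup\Lambda$ with $w_\Gamma=v$.

The next lemma bounds the effect of noise on one least squares coefficient. Its first part rests on an inequality of Shisha and Mond [12], whose short proof we include.

**Lemma 2.** *Let $\delta_L\le\delta<1$, $|S|\le L$ and $i\in S$. Then*
$$|(\Phi_S^\dagger z)_i|\le\frac{|\langle z,\phi_i\rangle|}{\|\phi_i\|^2}+\psi(\delta)\|P_Sz\|, \tag{6}$$
$$|(\Phi_S^\dagger z)_i|\le\frac{1+\delta\sqrt L}{1-\delta^2}\,\|\Phi^*z\|_\infty . \tag{7}$$

*Proof:* Put $G=\Phi_S^*\Phi_S$, $p=\|\phi_i\|^2$ and $w=\Phi_SG^{-1}e_i$. Then $(\Phi_S^\dagger z)_i=\langle w,z\rangle$ and $\langle w,\phi_i\rangle=1$. Since $1/t\le(2-t)/(1-\delta^2)$ for $|t-1|\le\delta$, we have
$$\Big\|w-\frac{\phi_i}p\Big\|^2=(G^{-1})_{ii}-\frac1p\le\frac{2-p}{1-\delta^2}-\frac1p\le\frac2{1-\delta^2}-\frac2{\sqrt{1-\delta^2}}=\psi(\delta)^2 .$$
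The vector $w-\phi_i/p$ lies in the range of $\Phi_S$, so (6) follows. For (7), use $\|(1-\delta^2)G^{-1}-I\|\le\delta$ and $\|\Phi_S^*z\|\le\sqrt L\,\|\Phi^*z\|_\infty$. ∎

We also need the following classical facts; see [3].

**Lemma 3.** *Let $z$ be a standard Gaussian vector.*

*(a) For $t>0$, $\mathbb P(|z_1|>t)\le t^{-1}e^{-t^2/2}$. As $t\to\infty$, $\mathbb P(z_1>t)=e^{-(1+o(1))t^2/2}$.*

*(b) As $q\to\infty$, $\mathbb E\max_{j\le q}z_j=(1+o(1))\sqrt{2\ln q}$.*

*(c) If $F$ is 1-Lipschitz, then $\operatorname{Var}F(z)\le1$ and $\mathbb P(F(z)>\mathbb EF(z)+t)\le e^{-t^2/2}$ for $t>0$.*

From now on, $o(1)$ denotes a quantity that tends to zero as $n_0\to\infty$, uniformly in all parameters other than $\varepsilon$ and $\delta_0$.

## 3. Proof of Theorem 3

The example combines two known effects. Xu [18] observed numerically that rapidly decaying signals can make OSGA($s$) use all $K$ iterations. Fan, Guo and Hao [7] studied the spurious correlation between the noise and variables selected from the data. We start with a lemma that uses the first effect to direct the spare selections.

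Let $V$ be the span of $e_K,\dots,e_M$, and let $a_K,\dots,a_N\in V$ be the columns of a matrix $A$. Partition $\{K+1,\dots,N\}$ into sets $J_1,\dots,J_K$, each with at least $s-1$ elements. For $0<\eta\le1/2$ define
$$\phi_l=e_l\quad(l<K),\qquad \phi_j=\sqrt{1-\eta^2}\,a_j+\eta e_l\quad(j\in J_l,\ l<K),\qquad \phi_j=a_j\quad(j\in J_K\cup\{K\}). \tag{8}$$
Given $m,D>0$, put $Q=2(m+D)$ and define a signal supported on $T=\{1,\dots,K\}$ by
$$x_l=Q(6/\eta)^{K-l}\quad(l<K),\qquad x_K=m. \tag{9}$$
Its smallest nonzero coefficient is $m$. If $A$ has unit columns, then so does $\Phi$.

Let $y_V$ be the projection of $y$ onto $V$. Put $W_l=\Lambda^l\setminus T$, and let $w^l$ be the component of $y_V$ orthogonal to all $a_j$ with $j\in W_l$.

**Lemma 4.** *Suppose that the restricted isometry constant of order $L$ of $A$ is less than $\delta$. Then the same holds for $\Phi$ if $\eta$ is small enough. If $\|z\|\le D$, then for $1\le l<K$ the $l$-th iteration selects the index $l$ together with the $s-1$ indices $j\in J_l$ that have the largest signed values $\langle w^{l-1},a_j\rangle$. Moreover, $r^{K-1}=w^{K-1}$.*

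*Proof:* At $\eta=0$ the matrix $\Phi$ is the direct sum of an identity matrix and $A$. So the first assertion follows by continuity.

Suppose that the first $l-1$ iterations behave as stated. The selected columns then span the same space as $e_1,\dots,e_{l-1}$ and $a_j$, $j\in W_{l-1}$. Hence
$$r^{l-1}=\sum_{i=l}^{K-1}y_ie_i+w^{l-1}. \tag{10}$$
Since $\|a_j\|\le\sqrt2$ and $\|w^{l-1}\|\le\sqrt2\,m+D$, we have $|\langle w^{l-1},a_j\rangle|\le Q$ for all $j$. Also $|y_i-x_i|\le Q$ for $i<K$.

Let $l<K$ and put $Y=Q(6/\eta)^{K-l-1}\ge Q$. For $j\in J_l$,
$$\langle r^{l-1},\phi_j\rangle=\eta y_l+\sqrt{1-\eta^2}\,\langle w^{l-1},a_j\rangle .$$
This number is at least $6Y-2Q\ge4Y$. It is at most $y_l/2+Q$, which is less than $y_l=\langle r^{l-1},\phi_l\rangle$. Every index outside $J_l\cup\{l\}$ has correlation at most $Y+2Q\le3Y$ in absolute value. This proves the induction step, and (10) with $l=K$ gives the last assertion. ∎

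We can now prove Theorem 3. By scaling, we may take $\sigma=1$.

*Proof:* **The matrix.** Choose $d<\delta$ with $\psi(d)\ge(1-\varepsilon/2)\psi(\delta)$, and put
$$\tau=(1-d^2)^{1/4},\qquad \nu=\Big(\frac{1+d}{1-d}\Big)^{1/4},\qquad b=\nu-\frac1\nu .$$
Then $\tau^2\nu^{\pm2}=1\pm d$ and $b/\tau=\psi(d)$. Let $q=\lfloor N/(2sK)\rfloor$, so that $\sqrt{2\ln q}=(1-o(1))\lambda$. Take $M=N$, and choose the partition so that every $J_l$ has at least $sq$ elements. Write $J=J_1\cup\dots\cup J_{K-1}$ and define
$$a_j=\tau\Big(e_j+\frac b{\sqrt L}e_K\Big)\quad(j\in J),\qquad a_j=\tau e_j\quad(j\in J_K\cup\{K\}). \tag{11}$$

Let $v\in V$ be $L$-sparse, and let $I=J\cap\operatorname{supp}v$. If $I$ is empty, then $Av=\tau v$. Otherwise, let $u$ be the normalized indicator vector of $I$. Then
$$Av=\tau\big(v+b'\langle v,u\rangle e_K\big),\qquad b'=b\sqrt{|I|/L}\le b .$$
The shear in parentheses has extreme singular values $\nu'$ and $1/\nu'$, where $\nu'-1/\nu'=b'$, so $1\le\nu'\le\nu$. Thus $A$ satisfies (1) with constant $d$.

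Define $\Phi$ and $x$ by (8) and (9), with $\eta$ small, $D=\sqrt{2N/\varepsilon}$, and $m$ as in (14) below. By Markov's inequality, $\|z\|\le D$ with probability at least $1-\varepsilon/2$. We now follow the algorithm on this event.

**The first $K-1$ iterations.** For $W\subset J$, the orthogonal complement of $\{a_j:j\in W\}$ in $V$ has an orthogonal basis consisting of
$$e_K-\frac b{\sqrt L}\sum_{j\in W}e_j\qquad\text{and}\qquad e_j\quad(j>K,\ j\notin W).$$
Therefore $\langle w^l,e_j\rangle=z_j$ for $j>K$, $j\notin W_l$, and
$$\langle w^l,e_K\rangle=\frac{\tau m+z_K-bL^{-1/2}\sum_{j\in W_l}z_j}{1+b^2|W_l|/L}. \tag{12}$$
For $j\in J_l$, the value $\langle w^{l-1},a_j\rangle$ is thus $\tau z_j$ plus a number that does not depend on $j$. By Lemma 4, the $l$-th iteration selects the $s-1$ indices of $J_l$ with the largest $z_j$.

Consequently $\sum_{j\in W_{K-1}}z_j=Z$, where for every $z$ we define
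$$Z=\sum_{l=1}^{K-1}\ \max_{I\subset J_l,\ |I|=s-1}\ \sum_{j\in I}z_j .$$
Put $n=(s-1)(K-1)\le L$. The function $Z$ is a maximum of linear forms of norm $\sqrt n$, so it is $\sqrt n$-Lipschitz. Each $J_l$ contains $s-1$ disjoint groups of $q$ indices, and $Z$ is at least the sum of the maxima over all these groups. Lemma 3 gives
$$\operatorname{Var}Z\le n,\qquad \mathbb EZ\ge(1-o(1))\,n\lambda . \tag{13}$$
We define $m$ by
$$\tau m=\frac b{\sqrt L}\,\mathbb EZ+(1-\varepsilon)\lambda . \tag{14}$$
Since $\tau\le1$ and $b/\tau=\psi(d)$, (13) implies (3) for large $n_0$.

**The last iteration.** By (12) and (14),
$$\tau^{-1}|\langle r^{K-1},\phi_K\rangle|\le(1-\varepsilon)\lambda+\Big|z_K-\frac b{\sqrt L}(Z-\mathbb EZ)\Big| .$$
The variable inside the last absolute value has mean zero and variance at most $1+\psi(\delta_0)^2$. By Chebyshev's inequality, the right side is less than $(1-\varepsilon/2)\lambda$ with probability $1-o(1)$.

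On the other hand, $\tau^{-1}\langle r^{K-1},\phi_j\rangle=z_j$ for $j\in J_K$. The number of $j\in J_K$ with $z_j>(1-\varepsilon/2)\lambda$ is binomial, with mean
$$\mu\ge sq\,\mathbb P\big(z_1>(1-\varepsilon/2)\lambda\big).$$
By Lemma 3(a), $\mu/s\to\infty$. The variance is at most $\mu$, so this number is at least $s$ with probability $1-o(1)$.

Hence, with probability at least $1-\varepsilon/2-o(1)$, at least $s$ unselected columns have a larger correlation than $\phi_K$. In that case $K\notin\Lambda^K$.

**Unit columns.** Take instead $\tau=1$ and $\nu=\sqrt{1+d}$, so that $b=d/\sqrt{1+d}$. Choose $d<\delta$ with $b\ge(1-\varepsilon/2)\delta/\sqrt{1+\delta}$. Divide the vectors $a_j$, $j\in J$, by their common norm $\sqrt{1+b^2/L}$. The upper bound in (1) remains $1+d$, and the lower bound is at least
$$\frac1{(1+d)(1+b^2)}=\frac1{1+d+d^2}\ge1-d .$$
This rescaling changes neither the spans nor the order within any $J_l$, so the rest of the proof applies unchanged. ∎

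**Remark 1.** OMP succeeds on the same data. The estimates in Lemma 4 show that it first selects $1,\dots,K-1$, which leaves the residual $y_V$. The index $K$ then has correlation $\tau y_K$, where $y_K=\tau m+z_K$. Every other index has correlation at most $\tau(\|z\|_\infty+b|y_K|/\sqrt L)$ in absolute value. So if $L\to\infty$ and $m/(\sigma\sqrt{\ln N})\to\infty$, OMP returns exactly $T$ with probability tending to 1. The failure of OSGA($s$) is caused by its additional selections.

**Remark 2.** The matrix need not be square. We may append to $A$, as a diagonal block, any matrix that satisfies (1) with constant $d$, and put the new indices in $J_K$. With $D=\sqrt{2M/\varepsilon}$, the original members of $J_K$ still exclude the index $K$. This gives examples with $M<N$, where $\lambda$ is computed from the original number of columns.

## 4. Proofs of Theorems 4 and 5

Both theorems follow from one deterministic lemma. For a nonzero $K$-sparse signal $x$, put $m=\min_{i\in T}|x_i|$ and
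$$\beta=\|\Phi^*z\|_\infty,\qquad \gamma=\max_{\substack{S\supset T,\ |S|\le sK\\ i\in T}}|(\Phi_S^\dagger z)_i|,\qquad \omega=\delta\max_{|S|\le sK}\|\Phi_S^\dagger z\| .$$

**Lemma 5.** *For $\delta_0,\theta\in(0,1)$ and $C\ge1$ there is $s_0$ with the following property. If $s\ge s_0$, $\delta_{sK}\le\delta\le\delta_0$ and*
$$\gamma+\frac\beta{1-\delta}\le(1-\theta)m,\qquad \omega\le Cm, \tag{15}$$
*then $T\subset\Lambda^K$.*

In this range of $\delta$, an iteration may select no correct index. As in [6, 19], we use the fact that such an iteration still reduces the approximation error. A potential function will show that later iterations make up for it.

*Proof:* Set
$$c=\frac{(1-\delta_0)\theta^2}4,\qquad c_1=\frac{c^2}{3(2+C)^2},\qquad c_2=\frac{c^2}{72},\qquad U_0=\frac4{c_1^2}.$$
Choose $s_0\ge2$ so that $c\sqrt{s_0}\ge2C$ and $c_2s_0\ge U_0+2$. For $\Lambda=\Lambda^l$, write
$$R=T\setminus\Lambda,\qquad k=|R|,\qquad X=\|x_R\|_1,\qquad E=\|x_R\|^2,\qquad f=\|P_\Lambda^\perp\Phi x\|^2,$$
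$$U=\frac{X^2}{E+f},\qquad \Theta=k-\tfrac12(U-U_0)_+ ,$$
where $U=0$ if $k=0$. We have $0\le f\le2E$ and $0\le U\le k$. Hence
$$k/2\le\Theta\le k. \tag{16}$$
A prime denotes the value of a quantity after the next iteration, and $\Gamma=\Lambda'\setminus\Lambda$. We claim that
$$\Theta'\le\Theta-1\qquad\text{if } l<K,\quad k\ge1,\quad |\Lambda\cup T|\le sK. \tag{17}$$

**Step 1: the selected correlations.** Put $h_i=(|\langle r^l,\phi_i\rangle|-\beta)_+$ and $H=\|h_\Gamma\|$. Let $S=\Lambda\cup T$ and $v=x_R+(\Phi_S^\dagger z)_R$. Then
$$r^l=P_\Lambda^\perp\Phi_Rv+P_S^\perp z,$$
so (4) gives $\langle r^l,\Phi_Rv\rangle\ge(1-\delta)\|v\|^2$. By (15), every $i\in R$ satisfies
$$\theta|x_i|+\frac\beta{1-\delta}\le|v_i|\le2|x_i| .$$
It follows that
$$2\sum_{i\in R}|x_i|h_i\ \ge\ \sum_{i\in R}|v_i|h_i\ \ge\ \sum_{i\in R}|v_i|\big((1-\delta)|v_i|-\beta\big)\ \ge\ 4cE .$$
The selection rule gives $h_i\le H/\sqrt s$ for $i\in R\setminus\Gamma$. Applying the Cauchy–Schwarz inequality on $R\cap\Gamma$, we obtain
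$$2cE\le H\sqrt{E-E'}+\frac{HX}{\sqrt s}. \tag{18}$$

To bound $H$ from above, write
$$\Phi_\Gamma^*r^l=\Phi_\Gamma^*z+\Phi_\Gamma^*(P_{\Lambda'}-P_\Lambda)\Phi x-\Phi_\Gamma^*\Phi_\Lambda\Phi_\Lambda^\dagger z .$$
The entries of the first term are at most $\beta$ in absolute value. Also $\|(P_{\Lambda'}-P_\Lambda)\Phi x\|^2=f-f'$ and $|\Lambda'|\le sK$. Using (1), (4) and $m\le\sqrt E$, we get
$$H\le\sqrt{2(f-f')}+\omega\le(2+C)\sqrt E . \tag{19}$$

**Step 2: two kinds of progress.** One of the two terms on the right of (18) is at least $cE$. If it is the first, then (19) and $E+f\le3E$ give
$$E-E'\ge c_1(E+f). \tag{20}$$
If it is the second, then $H\ge c\sqrt s\,E/X$. Since $E\ge mX$, we have $\omega\le CE/X\le H/2$. Then (19) gives $f-f'\ge H^2/8$, and so
$$\frac{X^2(f-f')}{(E+f)^2}\ge c_2s\ge U_0+2 . \tag{21}$$
Thus (20) or (21) holds.

**Step 3: the potential.** Let $p=k-k'$ be the number of correct indices selected. We have
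$$U+\frac{X^2(f-f')}{(E+f)^2}\le\frac{X^2}{E+f'}\le U'+p . \tag{22}$$
The first inequality follows from $f'\le f$. The second is immediate if $p=0$ or $k'=0$. Otherwise it follows from the Cauchy–Schwarz inequality in the form
$$\frac{X^2}{E+f'}\le\frac{X'^2}{E'+f'}+\frac{(X-X')^2}{E-E'},\qquad (X-X')^2\le p\,(E-E').$$

If $p\ge2$, then $U'\ge U-p$ by (22). Hence $\Theta'\le\Theta-p/2\le\Theta-1$.

If $p=0$, then (20) is impossible. By (21) and (22), $U'-U_0\ge U+2$. Hence $\Theta'\le\Theta-1$.

If $p=1$, it suffices to show that $U'\ge U$ whenever $U>U_0$. Under (21), this follows from (22). Under (20), note that $k\ge U>1$, so $k'\ge1$, and
$$X'\ge X-\sqrt E\ge X(1-U^{-1/2})\ge X(1-c_1/2),\qquad E'+f'\le(1-c_1)(E+f).$$
Since $(1-c_1/2)^2\ge1-c_1$, we again have $U'\ge U$. This proves (17).

**Step 4: counting the iterations.** Initially $\Theta\le K$. Suppose that after $l<K$ iterations we have $k\ge1$ and $\Theta\le K-l$. By (16),
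$$|\Lambda^l\cup T|\le sl+2(K-l)\le sK,$$
so (17) applies and $\Theta'\le K-l-1$. If $T\not\subset\Lambda^K$, induction gives $\Theta\le0$ and $k\ge1$ after $K$ iterations. This contradicts (16). ∎

*Proof of Theorem 4:* Take $\sigma=1$ and $L=sK$. By Lemma 3(a), with probability $1-o(1)$ we have
$$|\langle z,\phi_i\rangle|\le\|\phi_i\|\sqrt{2\ln N}\quad\text{for all } i,\qquad |\langle z,\phi_i\rangle|\le\|\phi_i\|\sqrt{2\ln K}\quad\text{for } i\in T.$$
There are at most $(eN/L)^L=e^{L(1+\lambda^2/2)}$ sets $S$ of size $L$, and $\mathbb E\|P_Sz\|\le\sqrt L$ for each of them. By Lemma 3(c), with probability at least $1-e^{-L}$,
$$\max_{|S|\le L}\|P_Sz\|\le\rho:=\sqrt L\big(1+\sqrt{\lambda^2+4}\big)=(1+o(1))\sqrt L\,\lambda .$$
Assume that these events hold. Since $L\le K^2$, we have $\sqrt{2\ln N}\le\lambda+2\sqrt{\ln K}$. Therefore (6) gives
$$\gamma+\frac\beta{1-\delta}\le\psi(\delta)\rho+\Big(1+\frac{2\delta}{1-\delta}\Big)\big(\lambda+4\sqrt{\ln K}\big). \tag{23}$$
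Now $\delta\le\psi(\delta)$ and $\lambda+4\sqrt{\ln K}=o(\sqrt L\,\lambda)$. So the right side of (23) equals $(1+o(1))(m_G+4\sqrt{\ln K})$. For large $n_0$ it is at most $(1-\theta)m$, where $\theta=\varepsilon/(2+2\varepsilon)$.

In particular $\psi(\delta)\rho\le m$, and (5) gives $\omega\le m/\sqrt{1-\delta_0}$. Lemma 5 completes the proof. ∎

*Proof of Theorem 5:* Let $L=sK$. By (7) and (5),
$$\gamma+\frac\beta{1-\delta}\le m_\infty+\frac{2\delta B_\infty}{1-\delta}\le\Big(1+\frac4{\sqrt L}\Big)m_\infty,\qquad \omega\le\frac{\delta\sqrt L\,B_\infty}{1-\delta}\le2m_\infty .$$
So the first assertion follows from Lemma 5.

For the second, use Lemma 4 with $M=N$ and $|J_l|=s-1$ for $l<K$. Then $J=J_1\cup\dots\cup J_{K-1}$ has $n=(s-1)(K-1)$ elements, and $|J_K|\ge s$ because $N>sK$. For $0<d<\delta$ put
$$a_j=e_j\quad(j>K),\qquad a_K=\sqrt{1-d^2}\,e_K+\frac d{\sqrt n}\sum_{j\in J}e_j .$$
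These are unit vectors, and the eigenvalues of their Gram matrix are $1$ and $1\pm d$.

Define $z\in V$ by $\langle z,a_K\rangle=-B_\infty$ and $\langle z,a_j\rangle=B_\infty$ for $j>K$. Then $\|\Phi^*z\|_\infty=B_\infty$. Take $D=\|z\|$ and
$$m=\frac{2-\varepsilon+d\sqrt n}{1-d^2}\,B_\infty .$$
For $d$ close to $\delta$ and $n_0$ large, $m\ge(1-\varepsilon)m_\infty$. By Lemma 4, $W_{K-1}=J$, and hence
$$\langle r^{K-1},\phi_K\rangle=(1-d^2)m-(1+d\sqrt n)B_\infty=(1-\varepsilon)B_\infty .$$
Every $j\in J_K$ has correlation $B_\infty$. So $K\notin\Lambda^K$. ∎

**Remark 3.** There is a cruder converse to Theorem 3 for every $2\le s\le K$. Suppose that $\delta_{sK}\le\delta$, where $\delta$ is at most half the right side of (2), and that $m\ge5(\beta+\gamma+\omega)$. We use the notation of Lemma 5.

Assume that each earlier iteration found a correct index and that $k\ge1$. Put $t=\sqrt{E/k}\ge m$. From $\langle r^l,\Phi_Rv\rangle\ge(1-\delta)\|v\|^2$ and $\delta\le1/6$, we get
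$$\max_{i\in R}|\langle r^l,\phi_i\rangle|\ge\tfrac56(t-\gamma).$$
If $\Gamma\cap T=\emptyset$, then inequality (13) of [15] gives $\|\Phi_\Gamma^*P_\Lambda^\perp\Phi x\|\le\delta\sqrt E/(1-\delta)$. Since $\delta\sqrt{K/s}\le1/2$, this yields
$$\min_{i\in\Gamma}|\langle r^l,\phi_i\rangle|\le\beta+\omega+\tfrac35t .$$
These two bounds contradict the selection rule, so OSGA($s$) succeeds.

For Gaussian noise, (5), (6) and the bounds on $\beta$ and $\|P_Sz\|$ in the proof of Theorem 4 now give an absolute constant $C'$ with the following property. If
$$m\ge C'\sigma\big(\sqrt{\ln N}+\delta\sqrt{sK}\,\lambda\big),$$
then OSGA($s$) succeeds with probability tending to 1 as $N/(sK)\to\infty$.

## 5. Conclusion

In the noiseless analysis of OSGA($s$), wrong indices are harmless because the final least squares step gives them zero weight. With Gaussian noise they can be chosen according to the noise, and their contributions can then add up with one sign. Under the hypothesis of Theorem 1, this raises the required coefficient size above $\sigma\lambda$ by a factor of order $s$. For large $s\le K$ and large $N/(sK)$, we determined the threshold with its constant, apart from an additive term of order $\sigma\sqrt{\ln K}$.

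We have not determined the exact constant for fixed $s$, or for unit columns at fixed $\delta$. The signals in our example have a dynamic range at least exponential in $K$, and the threshold may be lower for signals whose coefficients have comparable sizes.
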